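# A Tight Randomized Lower Bound for Nonlinear Penalty Methods of Bounded Curvature on Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** One smoothed $k$-th power penalty problem of Yang, Binh, Thang and Hoa solves a program with $m$ inequality constraints to within $10\epsilon/9$, as measured by the nonsmooth penalty function. We determine how far this error can be reduced on convex programs by solving more subproblems of no greater curvature. Let $1/3<k\le1$, let the objective be coercive, and let its shift be sufficiently negative. Then error $\eta\le\epsilon/2$ takes $\Theta(m\ln(1+T/m))$ subproblems in the worst case, where $T\asymp(\epsilon/\eta)^{1/k-1/p}$ and $p=\min\{3k,2\}$. The lower bound holds for every $m$ and for randomized methods. It allows nonconvex, nonseparable functions of the objective and constraint values, even when all their global minimizers are returned. A deterministic algorithm with convex subproblems attains the bound without assuming that Lagrange multipliers exist. Subproblems are solved exactly, and other work is not counted.

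## 1. Introduction

We study the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,\quad x\in\mathbb R^n,$$

where $f$ and the $g_i$ are convex and continuously differentiable, $f$ is coercive, and a feasible point exists. Its optimal value is denoted by $f^*$.

Extending the $l_1$ exact penalty of Zangwill [2], Rubinov and Yang [3] considered

$$F^k_\rho(x,c)=[f(x)-c]^k+\rho\sum_{i=1}^m g_i^+(x)^k,\qquad c<\min f.$$

For $0<k\le1$ this function is nonsmooth. In the tradition of Pinar and Zenios [4], Yang, Binh, Thang and Hoa [1] replaced $(t^+)^k$ by

$$q^k_{\epsilon,\rho}(t)=\omega^kQ(t/\omega),\qquad \omega=\Big(\frac{\epsilon}{m\rho}\Big)^{1/k},\qquad Q(t)=\begin{cases}0,&t\le0,\\ \frac29t^{3k},&0\le t\le1,\\ t^k+\frac13e^{1-t^k}-\frac{10}9,&t\ge1,\end{cases}\tag{1}$$

which is continuously differentiable for $k>1/3$. Define

$$\operatorname{err}(x)=F^k_\rho(x,c)-[f^*-c]^k .$$

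When $\rho$ is exact, this is the optimality gap of $F^k_\rho$. By [1, Lemma 2], every minimizer of the smoothed problem has $\operatorname{err}(x)\le10\epsilon/9$.

The algorithm of [1] improves this guarantee by letting the curvature of the penalty grow without bound. We ask what is possible when the curvature is capped but the penalty may be redesigned after each subproblem.

For special convex penalties, much is known. The augmented Lagrangian method is a proximal method on the dual [5], and it can be accelerated [6,7]. Power penalties are treated in [8], and quadratic penalties without multipliers in [9]. Jang, Das Gupta and Ryu [10] proved an exact lower bound for the quadratic proximal oracle in high dimension. Adil et al. [11] proved lower bounds for zero-respecting methods with $\ell_p$ proximal oracles. Randomized lower bounds are available for local oracles [12,13,14]. For first-order oracles, the transition between accelerated and cutting-plane rates was recently determined in [15].

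These lower bounds do not address the setting of [1], where the objective is transformed and the penalty is nonconvex. A nonconvex subproblem need not be local in the multipliers: a single one can return the best of exponentially many augmented Lagrangian subproblems (Remark 1).

We prove that this freedom, even combined with randomization, saves only a constant factor in the worst case. Let $0<k\le1<p\le2$, let $L$ bound the curvature of order $p$ (Definition 1), and put

$$\alpha=\frac1k-\frac1p,\qquad E=m\rho\Big(\frac\rho L\Big)^{k/(p-k)},\qquad T=\Big(\frac E\eta\Big)^{\alpha}.\tag{2}$$

For $c$ sufficiently negative, every $m\ge1$ and every $0<\eta\le E$, the optimal number of subproblems for error $\eta$ is

$$\Theta\big(m\ln(1+T/m)\big),$$

with constants depending only on $k$ and $p$. For the function (1), $E$ lies between $\epsilon/2$ and $\epsilon$.

The main new step is Lemma 4, which controls a nonconvex subproblem by comparing its optimal values on neighboring programs. The lower bound also uses nested constructions as in [12], smoothing by infimal convolution as in [16], and Yao's averaging principle [17]. The algorithm combines acceleration [6,7], the center-of-gravity idea [18], a volume comparison used in Bayesian online learning [19], and primal recovery from certificates [20].

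Section 2 defines the model and proves the lower bound. Section 3 gives the matching algorithm. Section 4 works out examples, including the consequence for (1), and Section 5 concludes.

## 2. Lower Bound for Nonlinear Penalty Functions

Throughout, $0<k\le1<p\le2$ and $\kappa=p/(p-1)\ge2$. Fix $c$ and $B>0$. Let $\mathcal C$ be the class of problems $(P)$ with $m$ constraints such that

$$\min_{\mathbb R^n} f-c\ge B,\qquad f^*-c\le2B .$$

Any problem $(P)$ satisfies these conditions with $B=\min f-c$ once $c$ is sufficiently negative.

It is convenient to rescale the objective. Put

$$h=kB^{k-1}(f-c),\qquad H=kB^k,\qquad \psi(s)=B^k(s/H)^k .$$

Then $[f-c]^k=\psi(h)$, $h\ge H$, and the optimal value satisfies $h^*\le2H$. The function $\psi$ is concave and increasing, with

$$\psi'\le1\ \text{ on }[H,\infty),\qquad \psi'\ge\tfrac12\ \text{ on }[H,2H],\qquad \psi'\ge\tfrac13\ \text{ on }[H,3H].\tag{3}$$

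**Definition 1.** A continuous function $\Phi:\mathbb R\times\mathbb R^m\to\mathbb R$ is *$(p,L)$-admissible* if $\inf_u\Phi(s,u)\to+\infty$ as $s\to+\infty$, and for every $(s,u)$ there is $\mu\in\mathbb R^m$ such that, for all $(\sigma,w)$,

$$\sigma+\langle\mu,w\rangle+L\|w\|_p^p<0\quad\Longrightarrow\quad\Phi(s+\sigma,u+w)<\Phi(s,u).\tag{4}$$

**Remark 1.** Condition (4) is a one-sided bound on the curvature of the level sets, so rescaling $\Phi$ does not affect it. It makes $\Phi$ strictly increasing in $s$. It does not require convexity, separability, differentiability or monotonicity in $u$. The minimum of any finite family of admissible functions is admissible: use the vector $\mu$ of an active member.

**Definition 2.** A *method* adaptively chooses $(p,L)$-admissible functions $\Phi_1,\dots,\Phi_N$, called queries. The answer to $\Phi_j$ is the set of all global minimizers of $\Phi_j(h(x),g(x))$, together with the values and gradients of $h$ and $g$ at these points. The method then outputs any point $\hat x\in\mathbb R^n$. It knows all the parameters and may use randomness.

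We write $\mathcal N(\eta)$ for the least $N$ such that some method achieves $\operatorname{err}(\hat x)\le\eta$ with probability at least $2/3$ on every problem in $\mathcal C$.

We first check that this model contains the subproblems of [1].

**Lemma 1.** *Let $1/3<k\le1$, $p=\min\{3k,2\}$ and $L_\epsilon=2\rho\omega^{k-p}$. There is a $(p,L_\epsilon)$-admissible query that has the same minimizers as the smoothed problem of [1] on every problem in $\mathcal C$. For $L=L_\epsilon$ we have $\epsilon/2\le E\le\epsilon$.*

**Proof.** On $(-\infty,1]$ we have $Q'(t)=\frac{2k}3(t^+)^{3k-1}$. On $(1,\infty)$,

$$Q''(t)=k(k-1)t^{k-2}\big(1-\tfrac13e^{1-t^k}\big)+\tfrac{k^2}3t^{2k-2}e^{1-t^k}\in\big[-\tfrac14,\tfrac13\big].$$

Also $0\le Q'\le1$. Thus $Q'$ is $\frac43$-Lipschitz if $k\ge2/3$, and $(3k-1)$-Hölder with constant $1$ if $k<2/3$. In both cases

$$Q(t+w)\le Q(t)+Q'(t)w+|w|^p .$$

Extend $\psi$ from $[H,2H]$ by its tangent lines to a concave function $\tilde\psi$ on $\mathbb R$, so that $\tilde\psi'\ge1/2$. Let $\Phi(s,u)=\tilde\psi(s)+\rho\sum_iq^k_{\epsilon,\rho}(u_i)$ and $\mu_i=\rho\,(q^k_{\epsilon,\rho})'(u_i)/\tilde\psi'(s)$. Then

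$$\Phi(s+\sigma,u+w)\le\Phi(s,u)+\tilde\psi'(s)\big(\sigma+\langle\mu,w\rangle+L_\epsilon\|w\|_p^p\big).$$

Since $Q\ge0$, the function $\Phi$ is admissible.

Replacing $\psi$ by $\tilde\psi$ changes the subproblem only where $h>2H$. There both versions exceed their common value at a solution of $(P)$, so the minimizers agree. Finally, $E=2^{-k/(p-k)}\epsilon$ and $k\le p-k$. ☐

We now construct a random problem. Fix integers $2\le b\le m+1$ and $S\ge1$, and a number $\delta>0$ with

$$m\rho\delta^k\le H,\qquad 10^5Lb^p\delta^{p-k}\le\rho.\tag{5}$$

Put $\vartheta=10^{-4}$ and $R=\rho\delta^{k-1}/6$. For $r\ge1$ put

$$R_r=R\vartheta^r,\qquad \delta_r=\delta\vartheta^{(\kappa-1)r},\qquad \Gamma_r=\frac{m\delta_rR_r}{1200},\qquad \beta_r=\frac{\Gamma_r}b .$$

Note that $\Gamma_{r+1}\le10^{-8}\Gamma_r$.

Partition $\{1,\dots,m\}$ into blocks $I_1,\dots,I_{b-1}$ whose sizes differ by at most one. Then $\frac m{2(b-1)}\le|I_l|\le\frac{2m}{b-1}$. Let $I_b=\emptyset$ and $e_l=\mathbf 1-b\,\mathbf 1_{I_l}$. These vectors satisfy

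$$\sum_{l=1}^be_l=0,\qquad e_l\le\mathbf 1,\qquad \|e_l\|_1\le3m,\qquad \|e_l\|_p^p\le3mb^{p-1}.\tag{6}$$

Let $\xi_{r,l}$, for $1\le r\le S$ and $1\le l\le b$, be independent and uniform on $\{0,1,\dots,600b-1\}$. Write $\bar\xi_r=b^{-1}\sum_l\xi_{r,l}$. Let $\varsigma$ be an independent uniform sign. Starting from $s^0=3H/2$ and $\lambda^0=R\mathbf 1$, define

$$s^r=s^{r-1}+\beta_r\bar\xi_r-\Gamma_r,\qquad \lambda^r_i=\lambda^{r-1}_i+\frac{\beta_r(\xi_{r,l}-\xi_{r,b})}{b\,|I_l|\,\delta_r}\quad(i\in I_l).$$

The increments satisfy

$$-\Gamma_r\le s^r-s^{r-1}\le600\Gamma_r,\qquad \|\lambda^r-\lambda^{r-1}\|_\infty\le R_r.\tag{7}$$

A *vertex* is a triple $v=(s_v,u_v,\zeta_v)\in\mathbb R\times\mathbb R^m\times\mathbb R$. For $a\in\mathbb Z$ let

$$v_{r,l}(a)=\big(s^{r-1}+a\beta_r-\langle\lambda^{r-1},\delta_re_l\rangle,\ \delta_re_l,\ 0\big).$$

The vertices of *stage* $r$ are $v_{r,l}=v_{r,l}(\xi_{r,l})$, $l=1,\dots,b$. Let $V_r$ be the set of vertices of stages $1,\dots,r$, with $V_0=\emptyset$. Finally, put

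$$v_*=\big(s^S,\ 0,\ \varsigma\Gamma_S/(4R)\big),\qquad V=V_S\cup\{v_*\}.$$

**Lemma 2.** *For $1\le r\le S$ the following hold.*

(i) *If $v$ is in stage $r$, then $s_v+\langle\lambda^r,u_v\rangle=s^r+\Gamma_r$.*

(ii) *If $v\in V\setminus V_r$, then $s_v+\langle\lambda^r,u_v\rangle\ge s^r-\Gamma_r/2$.*

(iii) *If $v\in V_S$, then $s_v+\langle\lambda^S,u_v\rangle\ge s^S+\Gamma_S/2$.*

(iv) *We have $0\le\lambda^S\le2R\mathbf 1$, $s^S\le2H$, and $s_v\ge H$ for all $v\in V$.*

(v) *If $u,\tilde u\in\operatorname{conv}\{u_v:v\in V\setminus V_{r-1}\}$, then $L\|u-\tilde u\|_p^p<\beta_r$.*

**Proof.** (i) This follows from the identity $\langle\lambda^r-\lambda^{r-1},\delta_re_l\rangle=\beta_r(\bar\xi_r-\xi_{r,l})$.

(ii) For $v$ in stage $r'>r$, part (i), (6) and (7) give

$$s_v+\langle\lambda^r,u_v\rangle\ge s^{r'}-2R_{r+1}\cdot3m\delta_{r+1}\ge s^r-7202\,\Gamma_{r+1}\ge s^r-\Gamma_r/2.$$

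For $v_*$, use $s^S\ge s^r-2\Gamma_{r+1}$.

(iii) Let $v$ be in stage $r$. We have $|\langle\lambda^S-\lambda^r,u_v\rangle|\le3m\delta_rR_r/9999<0.4\,\Gamma_r$ and $s^S\le s^r+1200\,\Gamma_{r+1}<s^r+0.1\,\Gamma_r$. Now apply (i) and $\Gamma_r\ge\Gamma_S$.

(iv) By (7), $\|\lambda^S-R\mathbf 1\|_\infty\le R$ and $|s^S-3H/2|\le m\delta R\le H/6$. Since $u_v\le\delta\mathbf 1$, part (iii) gives $s_v\ge s^S-2m\delta R\ge H$. This bound also holds for $v_*$.

(v) By (6), $\|u-\tilde u\|_p^p\le12mb^{p-1}\delta_r^p$. Since $\delta_r^{p-1}/R_r=\delta^{p-1}/R$, condition (5) yields

$$\frac{12Lmb^{p-1}\delta_r^p}{\beta_r}=\frac{86400\,Lb^p\delta^{p-k}}{\rho}<1.\qquad ☐$$

Next we turn sets of vertices into programs. For $z\in\mathbb R^{m+1}$, let $z'$ consist of its first $m$ coordinates, and put

$$\chi(z)=2R\sum_{i=1}^{m+1}\Big(\sqrt{z_i^2+\tau^2}-\tau\Big),\qquad \tau=\frac{\Gamma_S}{8R(m+1)} .$$

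Let $W$ be any finite nonempty set of vertices. For a probability vector $t$ on $W$, write $(s(t),u(t),\zeta(t))=\sum_vt_vv$. Define the problem $(P_W)$ on $\mathbb R^{m+1}$ by

$$h_W(x)=\min_t\big\{s(t)+\chi\big(x-(u(t),\zeta(t))\big)\big\},\qquad g(x)=x'.\tag{8}$$

The function $h_W$ is convex, coercive and $2R$-Lipschitz for $\|\cdot\|_1$. At each point, a translate of $\chi$ touches it from above. Hence $h_W$ is differentiable there, with the same gradient as that translate. Being convex, it is continuously differentiable.

**Lemma 3.** *The problem $(P_V)$ belongs to $\mathcal C$, and the penalty parameter $\rho/2$ is exact for it. Every $x$ with $\varsigma x_{m+1}\le0$ satisfies*

$$\operatorname{err}(x)>10^{-5}\vartheta^{\kappa S}m\rho\delta^k .$$

**Proof.** Write $h=h_V$. Lemma 2(iv) gives $h\ge H$ and $h^*\le h(0,\zeta_{v_*})\le s^S\le2H$.

Let $\Pi=\sum_{i\le m}(x_i^+)^k$. Obtain $\tilde x$ from $x$ by replacing $x_i$ with $\min\{x_i,\delta\}$ for $i\le m$. Since $u(t)\le\delta\mathbf 1$ for every $t$,

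$$h(x)\ge h(\tilde x),\qquad 2R\|(\tilde x')^+\|_1\le2R\delta^{1-k}\Pi\le\tfrac\rho2\Pi.\tag{9}$$

The Lipschitz property therefore gives $h(x)+\frac\rho2\Pi\ge h^*$. By (3),

$$\psi(h(x))+\tfrac\rho2\Pi\ge\psi\big(h(x)+\tfrac\rho2\Pi\big)\ge\psi(h^*),\tag{10}$$

so $\rho/2$ is exact.

Now let $\varsigma x_{m+1}\le0$. We have $\chi(z)\ge-\langle\lambda^S,z'\rangle+2R|z_{m+1}|-\Gamma_S/4$. Let $t$ attain the minimum in (8) at $\tilde x$, and let $t_*$ be the weight of $v_*$. Lemma 2(iii) gives

$$h(\tilde x)+\langle\lambda^S,\tilde x'\rangle\ge s^S+(1-t_*)\frac{\Gamma_S}2+t_*\frac{\Gamma_S}2-\frac{\Gamma_S}4\ge h^*+\frac{\Gamma_S}4 .$$

By (9), $h(x)+\frac\rho2\Pi\ge h^*+\Gamma_S/4$. Since $h^*+\Gamma_S/4\le3H$, the first inequality in (10) and (3) give

$$\operatorname{err}(x)\ge\frac{\Gamma_S}{12}=\frac{\vartheta^{\kappa S}m\rho\delta^k}{86400}.\qquad ☐$$

For a query $\Phi$, the optimal value of the subproblem on $(P_W)$ is

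$$\operatorname{val}(W)=\min_{t,z}\ \Phi\big(s(t)+\chi(z),\ u(t)+z'\big).\tag{11}$$

The minimum exists by the growth condition in Definition 1. Since $\Phi$ is strictly increasing in $s$, the minimizers of the subproblem are exactly the points $x=(u(t),\zeta(t))+z$ with $(t,z)$ optimal in (11). At such a point, $h_W(x)=s(t)+\chi(z)$ and $\nabla h_W(x)=\nabla\chi(z)$.

Say that $\Phi$ *uses* $v$ on $W$ if $t_v>0$ for some optimal pair. The description above gives the following principle.

> **(R)** If $W'\subseteq W$ contains every vertex that $\Phi$ uses on $W$, then $\Phi$ has the same answer on $(P_{W'})$ and $(P_W)$.

For a query $\Phi$ and a stage $r$, put

$$\varphi_l(a)=\operatorname{val}\big(V_{r-1}\cup\{v_{r,l}(a)\}\big),\qquad a\in\mathbb Z .$$

This function is nondecreasing. For an integer $i\ge0$, call the index $l$ *$i$-close* if

$$\varphi_l(\xi_{r,l}-i)<\min_{l'\ne l}\varphi_{l'}(\xi_{r,l'}).\tag{12}$$

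At most one index is $0$-close.

**Lemma 4.** *Let $V_r\subseteq W\subseteq V$, and let $\Phi$ be admissible.*

(i) *If $\Phi$ uses $v_{r,l}$ on $W$, then $l$ is $1$-close in stage $r$.*

(ii) *If $\Phi$ uses a vertex of $W\setminus V_r$, then more than $3b/4$ indices are $13b$-close in stage $r$.*

**Proof.** Take an optimal pair $(t,z)$ that gives positive weight to the vertex in question. Let $\mu$ be the vector in (4) at the corresponding point of (11). Define the affine function

$$\gamma(v)=s_v-s(t)+\langle\mu,u_v-u(t)\rangle .$$

Move $t$ a fraction $\theta$ of the way towards $v\in W$, keeping $z$ fixed. Optimality and (4) give $\theta\gamma(v)+L\theta^p\|u_v-u(t)\|_p^p\ge0$. Since $p>1$, letting $\theta\downarrow0$ shows that $\gamma\ge0$ on $W$. As $\sum_vt_v\gamma(v)=0$, the function $\gamma$ vanishes on the support of $t$.

Now let $\theta\in(0,1]$ be the weight that $t$ places outside $V_{r-1}$. Transfer all this weight to the single vertex $v_{r,l}(\xi_{r,l}-i)$, again keeping $z$ fixed. By Lemma 2(v), the resulting change $(\sigma,w)$ in the arguments of $\Phi$ satisfies

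$$\sigma+\langle\mu,w\rangle=\theta\big(\gamma(v_{r,l})-i\beta_r\big),\qquad L\|w\|_p^p<\theta\beta_r .$$

If $\gamma(v_{r,l})\le(i-1)\beta_r$, then (4) gives $\varphi_l(\xi_{r,l}-i)<\operatorname{val}(W)$. Also $\operatorname{val}(W)\le\varphi_{l'}(\xi_{r,l'})$ for every $l'$, because $V_r\subseteq W$. Thus

$$\gamma(v_{r,l})\le(i-1)\beta_r\quad\Longrightarrow\quad l\text{ is }i\text{-close}.\tag{13}$$

Taking $i=1$ proves (i).

For (ii), let $v\notin V_r$ have positive weight. Then $u_v=\theta'\delta_re_{l_0}$ for some $l_0$ and some $\theta'\in[0,1/2]$. By (6), the point

$$\tilde v=\theta'v_{r,l_0}+\frac{1-\theta'}b\sum_lv_{r,l}$$

has $u_{\tilde v}=u_v$. By Lemma 2(i) and (ii), $s_{\tilde v}\le s_v+\frac32\Gamma_r$. Since $\gamma(v)=0$,

$$\frac1{2b}\sum_l\gamma(v_{r,l})\le\gamma(\tilde v)\le\frac32\,b\beta_r .$$

Hence fewer than $b/4$ indices have $\gamma(v_{r,l})>12b\beta_r$. By (13), all the others are $13b$-close. ☐

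**Lemma 5.** *Let $b_0=\lfloor b/2\rfloor$ and $N\le Sb_0/2$. On the random problem $(P_V)$, the output of any deterministic method with $N$ queries satisfies $\varsigma\hat x_{m+1}\le0$ with probability at least $2/5$.*

**Proof.** Extend the method so that it is defined on every history and keeps querying after producing its output. The query $\Phi(s,u)=s$ can be used for both purposes. We can then run the method on every $(P_W)$.

Put $j_0=1$. Let $j_r$ be the first $j\ge j_{r-1}$ such that, for the $j$-th query of the run on $V_r$, more than $3b/4$ indices are $13b$-close in stage $r$. Put $j_r=\infty$ if there is no such $j$. Then $j_r$ depends only on the variables of stages $1,\dots,r$. We claim:

$$\text{If }V_r\subseteq W\subseteq V,\text{ the runs on }W\text{ and }V_r\text{ receive the same answers at all times }j<j_r.\tag{14}$$

We use induction on $r$, the case $r=0$ being empty. Before time $j_{r-1}$, both runs agree with the run on $V_{r-1}$. For $j_{r-1}\le j<j_r$, equal histories produce equal queries, and these have equal answers by Lemma 4(ii) and (R). This proves (14).

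Call stage $r$ *short* if $j_{r-1}<\infty$ and $j_r<j_{r-1}+b_0$. We show that this has probability at most $1/10$. Condition on the earlier stages, assume $j_{r-1}<\infty$, and put

$$\mathcal J=\{j_{r-1},\dots,j_{r-1}+b_0-1\}.$$

Fix $l$ and consider the auxiliary run on $V_r\setminus\{v_{r,l}\}$, which does not depend on $\xi_{r,l}$. For its $j$-th query, monotonicity in (12) gives a threshold $a_j\in\mathbb Z\cup\{\pm\infty\}$ such that $l$ is $i$-close exactly when $\xi_{r,l}<a_j+i$. These thresholds do not depend on $\xi_{r,l}$.

Let $a^*=\max_{j\in\mathcal J}a_j$. Call $l$ *exceptional* if

$$\xi_{r,l}\in\{a_j:j\in\mathcal J\}\qquad\text{or}\qquad a^*\le\xi_{r,l}<a^*+13b .$$

This has probability at most $(b_0+13b)/(600b)<1/40$.

Suppose that $l$ is not exceptional. By (14) for $r-1$, the auxiliary run and the run on $V_r$ have the same history before time $j_{r-1}$. As long as $\xi_{r,l}>a_j$, the index $l$ is not $1$-close, so Lemma 4(i) and (R) keep the histories equal. There are two possibilities.

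- There is a first $j\in\mathcal J$ with $\xi_{r,l}\le a_j$. Then $\xi_{r,l}<a_j$, so $l$ is $0$-close at time $j$ in the run on $V_r$.
- There is no such $j$. Then $\xi_{r,l}\ge a^*+13b$, so $l$ is not $13b$-close at any time in $\mathcal J$ in that run.

The first possibility applies to at most $b_0\le b/2$ indices, since each query has at most one $0$-close index. A short stage therefore has more than $b/4$ exceptional indices. By Markov's inequality, its probability is at most $1/10$.

Applying Markov's inequality again, at most $S/2$ stages are short with probability at least $4/5$. In that event $j_S\ge1+Sb_0/2>N$. By (14), the output on $V$ then equals the output on $V_S$. Both this event and the output on $V_S$ are independent of $\varsigma$, so the required probability is at least $\frac45\cdot\frac12$. ☐

**Theorem 1.** *There is $C_1=C_1(k,p)\in(0,1)$ such that, for all $m\ge1$ and $0<\eta\le E\le H$,*

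$$\mathcal N(\eta)\ge C_1\,m\ln(1+T/m).$$

*This remains true for the subclass of problems in $\mathbb R^{m+1}$ whose constraints are $x_1\le0,\dots,x_m\le0$ and for which $\rho/2$ is exact.*

**Proof.** Put $\Lambda=10^{5+(5+4\kappa)\alpha}$. Suppose that $2\le b\le m+1$, $S\ge1$ and $b\Lambda^S\le T$. Define $\delta$ by $m\rho\delta^k=10^5\vartheta^{-\kappa S}\eta$. By (2),

$$\Big(\frac{L\delta^{p-k}}\rho\Big)^{1/p}=\Big(\frac{m\rho\delta^k}E\Big)^\alpha=\frac{(10^5\vartheta^{-\kappa S})^\alpha}T\le\frac{10^{-5}}b .$$

Since $E\le H$, both conditions in (5) hold.

Consider a randomized method with $N\le Sb_0/2$ queries. Average Lemma 5 over its random choices and apply Lemma 3. On one of the finitely many problems $(P_V)$, its error exceeds $\eta$ with probability at least $2/5>1/3$. Hence

$$\mathcal N(\eta)>Sb_0/2\ge Sb/6.\tag{15}$$

We also have $\mathcal N(\eta)\ge1$. Indeed, for large $a$, no point has error at most $\eta$ for both objectives $h(x)=H+\|x'\|_2^2+(x_{m+1}\pm a)^2$.

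There are now three cases.

- If $T<2\Lambda$, then $\mathcal N(\eta)\ge1\ge T/(2\Lambda)$.
- If $2\Lambda\le T<(m+1)\Lambda$, take $S=1$ and $b=\lfloor T/\Lambda\rfloor$. Then (15) gives $\mathcal N(\eta)\ge T/(12\Lambda)$.
- If $T\ge(m+1)\Lambda$, take $b=m+1$ and $S=\lfloor\log_\Lambda(T/(m+1))\rfloor$. Then $1+T/m\le\Lambda^{3S}$, and (15) gives $\mathcal N(\eta)\ge m\ln(1+T/m)/(18\ln\Lambda)$.

Since $T\ge m\ln(1+T/m)$, we may take $C_1=1/(18\Lambda)$. ☐

## 3. Algorithm

We now attain the lower bound with convex subproblems, using one arbitrary minimizer of each. In this section $\delta$ and $R$ are redefined by

$$m\rho\delta^k=\eta/2,\qquad R=2\rho\delta^{k-1}.$$

Put $T_1=2^{1/k}T$ and $K=8\kappa T_1$. From (2),

$$mR\delta=\eta,\qquad T_1^p=\frac R{L\delta^{p-1}},\qquad \eta^{1/\kappa}(mL)^{1/p}=\frac{mR}{T_1}.\tag{16}$$

Let $J(t)=\operatorname{sgn}(t)|t|^{p-1}$, applied to vectors coordinatewise. It satisfies $|J(t)-J(\tilde t)|\le2|t-\tilde t|^{p-1}$. For $y\in\mathbb R^m$ we use the power augmented Lagrangian (compare [8])

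$$\Phi_y(s,u)=s+\min_{w\ge u}\Big\{\langle y,w\rangle+\frac L{2p}\|w\|_p^p\Big\}.\tag{17}$$

Its penalty term is convex, nondecreasing and bounded below, with gradient $(y+\frac L2J(u))^+$. Hence $\Phi_y$ is $(p,L)$-admissible.

Given $y_j$, let $x_j$ minimize $\Phi_{y_j}(h(x),g(x))$. Let $u_j\ge g(x_j)$ attain the inner minimum in (17), and put

$$\lambda_j=y_j+\tfrac L2J(u_j),\qquad \ell_j(\mu)=h(x_j)+\langle\mu,u_j\rangle .$$

Then $\lambda_j\ge0$ is the gradient of the penalty term at $g(x_j)$, and $\langle\lambda_j,u_j-g(x_j)\rangle=0$. By stationarity and convexity, $x_j$ minimizes $h+\langle\lambda_j,g\rangle$. So the dual function $d(\mu)=\inf_x\{h(x)+\langle\mu,g(x)\rangle\}$ satisfies

$$d(\mu)\le\min\{h^*,\ell_j(\mu)\}\quad(\mu\ge0),\qquad \ell_j(y_j)=d(\lambda_j)-\tfrac L2\|u_j\|_p^p.\tag{18}$$

In particular, the value $d(\lambda_j)$ is known. Define

$$D_j=\max_{1\le i\le j}d(\lambda_i),\qquad U_j=\max_{\mu\in[0,R]^m}\ \min_{1\le i\le j}\ell_i(\mu),$$

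and let $\hat\lambda_j$ be a multiplier attaining $D_j$. Finally, put $A_j=(jL^{1/p}/(4\kappa))^\kappa$ and $a_j=A_j-A_{j-1}$.

> **Algorithm 1**
>
> **Step 1.** Set $j=1$ and $\lambda_0=\Sigma_0=0$. Let $w_m$ equal $1$ on $[-R,2R]^m$ and $0$ elsewhere.
>
> **Step 2.** If $j\le m$, set $y_j=\big(A_{j-1}\lambda_{j-1}+a_jJ(\Sigma_{j-1})\big)/A_j$. Otherwise let $z_j$ be the centroid of $w_{j-1}$, and set $y_j=(1-\frac1m)\hat\lambda_{j-1}+\frac1mz_j$.
>
> **Step 3.** Solve the subproblem for $y_j$. If $U_j-D_j\le\eta/2$, return $\hat x=\sum_{i\le j}\theta_ix_i$, where the probability vector $\theta$ minimizes
> $$\sum_i\theta_ih(x_i)+R\Big\|\Big(\sum_i\theta_iu_i\Big)^+\Big\|_1 .$$
>
> **Step 4.** If $j\le m$, set $\Sigma_j=\Sigma_{j-1}+a_ju_j$. Otherwise set
> $$\tau_j=\frac\eta4+\frac{mL}2\|u_j\|_p^p+m(D_j-D_{j-1}),\qquad X_j(\mu)=\frac{\langle u_j,\mu-z_j\rangle}{\tau_j},$$
> and $w_j=w_{j-1}\exp\big(-(1-X_j)^+\big)$. Increase $j$ by one and return to Step 2.

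**Remark 2.** Each $w_j$ is log-concave. We use the following form of Grünbaum's inequality [21, Lemma 5.12]: under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.

**Theorem 2.** *There is $C_2=C_2(k,p)$ such that, for all $m\ge1$, all $0<\eta\le E$ and every problem in $\mathcal C$, Algorithm 1 returns a point with $\operatorname{err}(\hat x)\le\eta$ after at most $C_2\,m\ln(1+T/m)$ subproblems.*

**Proof.** (i) *Accuracy.* By the minimax theorem, the minimum in Step 3 equals $U_j$. Convexity and (18) give

$$h(\hat x)+R\|g^+(\hat x)\|_1\le U_j\le h^*+\eta/2 .$$

Since $\psi$ is concave and $\frac12\le\psi'(h^*)\le1$,

$$\psi(h(\hat x))-\psi(h^*)\le\frac\eta2-\frac R2\|g^+(\hat x)\|_1 .$$

For $t\ge0$ we have $\rho t^k\le\rho\delta^k+\frac R2t$. Summing over the constraints gives $\operatorname{err}(\hat x)\le\eta$.

(ii) *The first $m$ iterations.* Put

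$$M_j=\sum_{i\le j}a_ih(x_i)+\frac1p\|\Sigma_j\|_p^p .$$

We show by induction that $M_j\le A_jd(\lambda_j)$. Both sides vanish for $j=0$. From $a_j\le\kappa A_j/j$ we get $a_j^p\le A_jL/4$. The Hölder bound for $J$ and (18) then give

$$\begin{aligned}M_j&\le M_{j-1}+a_j\ell_j(J(\Sigma_{j-1}))+2a_j^p\|u_j\|_p^p\\&\le A_{j-1}\ell_j(\lambda_{j-1})+a_j\ell_j(J(\Sigma_{j-1}))+\tfrac12A_jL\|u_j\|_p^p\\&=A_j\big(\ell_j(y_j)+\tfrac L2\|u_j\|_p^p\big)=A_jd(\lambda_j).\end{aligned}$$

For $\mu\in[0,R]^m$, Young's inequality gives $\sum_{i\le j}a_i\ell_i(\mu)\le M_j+mR^\kappa$. By (16),

$$U_j-D_j\le\frac{mR^\kappa}{A_j}=\eta\Big(\frac K{2j}\Big)^\kappa\qquad(j\le m).\tag{19}$$

If $K\le m$, the algorithm therefore stops within $\lceil K\rceil\le4m\ln(1+K/m)$ iterations.

(iii) *Later iterations.* Let $K>m$, and suppose that the algorithm has not stopped at iteration $N>m$. We bound $\int w_N$ from both sides.

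On the halfspace $\{X_j\le0\}$, Step 4 multiplies the weight by at most $1/e$. By Remark 2, the total weight is multiplied by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$. This also holds if $u_j=0$. Thus

$$\int w_N\le(3R)^me^{-(N-m)/4}.\tag{20}$$

Let $\mu^*$ attain $U_N$, and put $\Delta_j=U_N-D_j$. This sequence is nonincreasing, with $\Delta_N>\eta/2$. By (19), $\Delta_m/\Delta_N\le(K/m)^\kappa$.

For $m<j\le N$, (18) gives

$$\ell_j(z_j)=m\ell_j(y_j)-(m-1)\ell_j(\hat\lambda_{j-1})\le D_{j-1}+m(D_j-D_{j-1})-\frac{mL}2\|u_j\|_p^p .$$

Since $\ell_j(\mu^*)\ge U_N$, it follows that

$$\tau_j\big(1-X_j(\mu^*)\big)\le2m(\Delta_{j-1}-\Delta_j)-\frac{\Delta_{j-1}}2 .$$

So $1-X_j(\mu^*)\le2$, and this quantity is positive only if $\Delta_j<(1-\frac1{4m})\Delta_{j-1}$. That can happen at most $4\kappa m\ln(K/m)$ times. Hence

$$\ln w_N(\mu^*)\ge-8\kappa m\ln(K/m).\tag{21}$$

Put $\sigma=mR/(5K)<R$. The weighted arithmetic–geometric mean inequality and (16) give

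$$\tau_j\ge\tfrac14\eta^{1/\kappa}(mL)^{1/p}\|u_j\|_p=\frac{2\kappa mR}K\|u_j\|_p\ge20\sigma\|u_j\|_2 .$$

Let $Y$ be uniform on $[-\sigma,\sigma]^m$. Then $\mu^*+Y\in[-R,2R]^m$, and

$$\mathbb E\,\big|X_j(\mu^*+Y)-X_j(\mu^*)\big|\le\sigma\|u_j\|_2/\tau_j\le1/20 .$$

By Jensen's inequality,

$$\int w_N\ge(2\sigma)^m\exp\big(\mathbb E\ln w_N(\mu^*+Y)\big)\ge(2\sigma)^m\,w_N(\mu^*)\,e^{-(N-m)/20}.$$

Comparing this with (20) and (21) yields

$$N\le m+5m\ln(8K/m)+40\kappa m\ln(K/m).$$

In both cases the algorithm stops after $O(\kappa m\ln(1+K/m))$ iterations. Since $K=8\kappa2^{1/k}T$, the theorem follows. ☐

## 4. Examples

The following examples are direct consequences of the theorems and involve no numerical experiments.

**Example 1 (the function of [1]).** Let $1/3<k\le1$, $p=\min\{3k,2\}$, $L=L_\epsilon$ and $\epsilon\le H$. For $N\ge1$, let $\eta_N$ be the infimum of the errors $\eta$ with $\mathcal N(\eta)\le N$. Then

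$$\frac\epsilon2\Big[m\big(e^{N/(C_1m)}-1\big)\Big]^{-1/\alpha}\le\eta_N\le\frac{10\epsilon}9\Big[m\big(e^{N/(C_2m)}-1\big)\Big]^{-1/\alpha}.$$

The left inequality follows from Theorem 1 and Lemma 1, because its bracket is at least $1$. The right inequality follows from Theorem 2 when its bracket is at least $1$, and from a single subproblem of [1] otherwise.

Thus, for $N\le m$, the bound $10\epsilon/9$ can be improved to order $\epsilon N^{-1/\alpha}$ and no further. Geometric convergence begins only after order $m$ subproblems. Table 1 lists the resulting orders, including the three values of $k$ tested in [1].

**Table 1.** Optimal worst-case error with $N\le m$ subproblems of curvature $L_\epsilon$.

| $k$ | $p$ | Order of $\eta_N$ |
|---|---|---|
| $1/3<k\le2/3$ | $3k$ | $\epsilon N^{-3k/2}$ |
| $2/3\le k\le1$ | $2$ | $\epsilon N^{-2k/(2-k)}$ |
| $2/3$ | $2$ | $\epsilon N^{-1}$ |
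| $3/4$ | $2$ | $\epsilon N^{-6/5}$ |
| $1$ | $2$ | $\epsilon N^{-2}$ |

**Example 2 (the $l_1$ penalty).** Let $k=1$ and $p=2$. Then $\operatorname{err}(x)=f(x)+\rho\|g^+(x)\|_1-f^*$, and (17) is the classical augmented Lagrangian. For $\eta\le m\rho^2/L\le B$,

$$\mathcal N(\eta)=\Theta\Big(m\ln\Big(1+\frac{\rho}{\sqrt{mL\eta}}\Big)\Big).$$

With the multiplier choices of Algorithm 1, this classical penalty is therefore optimal up to an absolute constant among all admissible penalties.

**Example 3 (no multiplier).** The problem $\min(x-1)^2$ subject to $x^2\le0$ has no KKT point. Take $k=1/2$, $p=3/2$, $c=-1$ and $B=1$, and fix $\rho$. To guarantee error $\eta$, the estimate of [1] needs $L_\epsilon$ of order $\eta^{-2}$. Algorithm 1 reaches this error at any fixed $L$ with $O(\ln(1/\eta))$ subproblems as $\eta\to0$.

## 5. Conclusions

For convex programs in $\mathcal C$ and $0<\eta\le E\le H$, the optimal number of nonlinear penalty subproblems of bounded curvature is $\Theta(m\ln(1+T/m))$. Transforming the objective, using nonconvex or nonseparable penalties, and randomizing change this worst-case count by at most a factor depending on $k$ and $p$. This determines, up to such factors, how many subproblems each improvement of the estimate $10\epsilon/9$ in [1] costs at fixed curvature.

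The constants have not been optimized. The model counts only exactly solved subproblems, and we make no claim about the cost of solving them or of computing the centroids in Algorithm 1.
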